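# Certified Model Repair from a Linear-Time Kernel Goodness-of-Fit Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study goodness-of-fit tests that, on rejecting a model, return a short modification of it with a guaranteed increase in expected log-likelihood. For Sobolev alternatives that are detectable but too small to estimate, we determine the largest increase that can be guaranteed, including its constant, as a function of the sample size and the length of the modification. We attain this limit up to constant factors with a linear-time test that uses only the score of the model and deforms it at $J$ learned locations. The sample size needed to certify an improvement falls in inverse proportion to the length of the modification, until it reaches the sample size needed for detection. Validating the modification on held-out data can save at most the square root of this factor.

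## 1 Introduction

A goodness-of-fit test compares a model density $p$ with a sample $x_1,\dots,x_n$ from an unknown density $q$. Kernel Stein tests [2, 3] do this without the normalizing constant of $p$. Jitkrittum, Xu, Szabó, Fukumizu and Gretton [1] reduced their cost to linear time by evaluating the Stein witness function at $J$ learned locations. A main purpose of their statistic, the Finite Set Stein Discrepancy (FSSD), is to show the user where the model is wrong.

The guarantees in [1] concern the rejection and not the locations. Indeed, if $p\ne q$, the witness is nonzero almost everywhere [1, Theorem 1], so its being nonzero at a reported location carries no information. We ask for a guarantee that the user can act on: changing the model as the test indicates must make it better.

Later theory has mainly addressed detection. Minimax rates are known for smooth densities [5], Gaussian kernel tests [6] and Stein tests [7, 8], and there are recent fast tests with power guarantees [9, 10]. Two works are closest to ours. Gerber, Han and Polyanskiy [11] learn a set that separates $p$ from $q$ at the detection limit and validate it on held-out data, with no limit on its description length. Zhu and Lafferty [12] find the exact minimax risk of estimation under a bit budget. We work below the estimation rate, where any improvement is a vanishing fraction of the error.

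Our first contribution (Section 3) is a linear-time test, built from the FSSD features, that returns a certified $J$-location repair. It tests first and selects the locations afterwards, without ever validating them.

Our second contribution (Section 4) is an exact limit for all procedures. Suppose that $\|q-p\|_2\ge\varepsilon$ and that $q-p$ has smoothness $\beta$. Let $K\asymp\varepsilon^{-d/\beta}$ be the effective dimension, defined in (2). The largest gain in expected log-likelihood that can be certified at level $\alpha$ with a repair of $B$ nats is asymptotically

$$\Delta^*=\frac{\varepsilon^2}{2K}\left(\sqrt{\frac{2Bn\varepsilon^2}{K}}-z_\alpha\right)_+^2,$$

where $z_\alpha$ is the upper $\alpha$-quantile of $\mathcal N(0,1)$. We also prove that held-out validation cannot reach this limit. For $1\ll B\ll\sqrt K$, under the conditions of Section 4, the sample sizes compare as follows.

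| Task | Sample size |
|---|---|
| Detect the misfit (known) | $\asymp\sqrt K/\varepsilon^2$ |
| Certify a repair of length $B$ | $\sim z_\alpha^2K/(2B\varepsilon^2)$ |
| Validate such a repair on held-out data | $\gtrsim K/(\sqrt B\,\varepsilon^2)$ |
| Estimate the misfit (known) | $\asymp K/\varepsilon^2$ |

## 2 Stein Features and Model Repair

The data domain is the torus $\mathbb R^d/\mathbb Z^d$. The model $p$ is positive and $C^\infty$, with score $s_p=\nabla\log p$. The gradient and Hessian of $\log p$ have norm at most $L$. The Stein operator $T_pf=s_p^\top f+\operatorname{div}f$ satisfies $\mathbb E_pT_pf=0$. The Gaussian kernel of bandwidth $1/\nu$ and its Stein witness are

$$k_\nu(x,v)=\sum_{z\in\mathbb Z^d}e^{-\nu^2\|x-v-z\|^2/2},\qquad g_\nu(v)=\mathbb E_{x\sim q}\big[s_p(x)k_\nu(x,v)+\nabla_xk_\nu(x,v)\big].$$

The squared FSSD averages the squared entries of $g_\nu$ at $J$ locations.

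**Gain.** For a density $p'$, define

$$G_q(p')=\mathbb E_q\log(p'/p)=\mathrm{KL}(q\|p)-\mathrm{KL}(q\|p').$$

If $\|\nabla f\|_\infty\le1/2$, then $x\mapsto x+f(x)$ is a diffeomorphism. Thus $p_f(x)=p(x+f(x))\det(I+\nabla f(x))$ is a density, with the same normalizing constant as $p$. Taylor's theorem gives

$$G_q(p_f)\ge\mathbb E_qT_pf-C\,\mathbb E_q\big(\|f\|^2+\|\nabla f\|^2\big).\tag{1}$$

The first-order term is the identity behind Stein variational gradient descent [4].

**Alternatives.** Fix $\alpha\in(0,1/2)$, $\beta,M>0$ and $U>\max p$. Let $\mathcal Q$ be the set of all densities bounded by $U$. Write $|w|_\beta^2=\sum_{\omega\in\mathbb Z^d}\|\omega\|^{2\beta}|\hat w(\omega)|^2$, and set

$$\mathcal Q(\varepsilon)=\{q\in\mathcal Q:\ |q-p|_\beta\le M,\ \|q-p\|_2\ge\varepsilon\}.$$

With $V_d$ the volume of the unit ball, define

$$R=\left(\frac{(2\beta+d)M^2}{d\,\varepsilon^2}\right)^{1/(2\beta)},\qquad K=V_dR^d,\qquad\tau^2=\frac{n\varepsilon^2}{K}.\tag{2}$$

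Here $\tau$ is the signal-to-noise ratio per coefficient. The estimation rate $\varepsilon\asymp n^{-\beta/(2\beta+d)}$ corresponds to $\tau\asymp1$. The detection rate $\varepsilon\asymp n^{-2\beta/(4\beta+d)}$ corresponds to $\tau^4K\asymp1$.

**Definition 1 (Repair test).** A repair test of *length* $B$ has a list of at most $e^B$ densities. The list may depend on $p$ and on a random seed, but not on the sample. The test either accepts, or rejects and returns a member $\hat p$ of the list. It has *level* $\alpha$ and *gain* $\Delta\ge0$ if

$$\mathbb P_q\big(\text{reject and }G_q(\hat p)\le\Delta\big)\le\alpha\qquad\text{for every }q\in\mathcal Q.$$

Its *power* is $\inf_{q\in\mathcal Q(\varepsilon)}\mathbb P_q(\text{reject})$.

The level condition assumes no smoothness of $q$. Since $G_p\le0$, a repair test is also a level-$\alpha$ goodness-of-fit test. The same kind of error control is used in [13] to compare two given estimators.

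Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,\beta,M,L,U,\alpha$.

## 3 New Test: Repair at a Finite Set of Locations

**Key Idea.** When $\tau$ is small, the estimated sign of one witness value is barely better than a coin flip. Its bias, however, always points the right way. The combined bias of $J$ well-chosen features can be bounded below using only the total energy of the witness. This energy can be tested long before any individual feature becomes significant.

### 3.1 Selecting the Features

We first describe the selection rule for independent counts $N_j^\pm\sim\mathrm{Poisson}(\lambda_j^\pm)$, $j=1,\dots,K_0$, with all means in $[\Lambda,2\Lambda]$. Write $D_j=N_j^+-N_j^-$ and $\delta_j=\mathbb ED_j$. Set

$$m=\lceil K_0/J\rceil,\qquad\ell=18+\tfrac1{36}\log m,\qquad t=\sqrt{\ell/\Lambda},$$

$$A_j=\tfrac12\Big[(1+t)^{N_j^+}(1-t)^{N_j^-}+(1-t)^{N_j^+}(1+t)^{N_j^-}\Big]\mathbf 1\{|D_j|\ge t\Lambda\}.$$

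Partition the indices uniformly at random into $J$ blocks whose sizes differ by at most one. In each block, select one index with probability proportional to $A_j$, or none if all weights vanish. Put $\sigma_j=\operatorname{sign}D_j$ for selected indices and $\sigma_j=0$ otherwise. Keeping one extreme coordinate per block is a device also used in lossy compression [15] and distributed estimation [16].

**Proposition 2.** *There are $C_1\ge1$ and $c>0$, depending only on $\alpha$, with the following property. If $J^2\le K_0$, $\Lambda\ge4\ell$ and $X:=t^2\|\delta\|^2/m\ge C_1$, then with probability at least $1-\alpha/2$,*

$$t\sum_j\sigma_j\delta_j\ge c\min(X,J).$$

The conclusion holds however the energy of $\delta$ is distributed. Proofs are in the supplement.

### 3.2 The Repair Test

Let $\nu_*$ be the least power of two above $C_*\varepsilon^{-1/\beta}$. For each $\nu\in\{1,2,4,\dots,\nu_*\}$, a *feature* is a pair $j=(v,i)$, where $v$ lies on the grid of spacing $1/(b\nu)$ and $1\le i\le d$. There are $K_\nu=d(b\nu)^d$ features. Set

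$$r_\nu=(\nu_*/\nu)^d,\qquad n_\nu=c_0nr_\nu^{-1/8},\qquad E_\nu=c_1n\varepsilon^2r_\nu^{-3/8},$$

with $c_0$ chosen so that $3\sum_\nu n_\nu\le n/2$. The remaining constants are fixed in Section B.

**Step 1 (Vote).** Give each scale three disjoint subsamples, with independent $\mathrm{Poisson}(n_\nu)$ sizes. Accept if more than $n$ points would be needed. For $x\in[0,1)^d$ and $z\in(b\nu)^{-1}\mathbb Z^d$, let

$$\varphi_{z,i}(x)=\frac{s_{p,i}(x)-\nu^2(x_i-z_i)}{C_0\nu}\,e^{-\nu^2\|x-z\|^2/2}.$$

Each observation casts at most one vote. With probability $|\varphi_{z,i}(x)|$, it votes for the feature $(z\bmod1,i)$, with the sign of $\varphi_{z,i}(x)$.

By Poisson thinning, all positive and negative vote counts are independent Poisson variables. The total count of a feature has mean at most $\Lambda_\nu:=Cn_\nu\nu^{-d}$. The difference of its two counts has mean

$$\delta_{(v,i)}=n_\nu\,g_{\nu,i}(v)/(C_0\nu).\tag{3}$$

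**Step 2 (Test).** Let $D',D''$ be the vectors of count differences from the first two subsamples. A scale *passes* if $\langle D',D''\rangle\ge2E_\nu\Lambda_\nu$. Accept if no scale passes. Otherwise reject, and let $\nu$ be the first passing scale.

**Step 3 (Select).** Put $J_\nu=\min(J,\lfloor\sqrt{K_\nu}\rfloor)$. Define $m$ and $\ell$ from $(K_\nu,J_\nu)$ as in Section 3.1, and set

$$X_\nu=\min(\ell E_\nu/m,\ C_1J_\nu),\qquad\Lambda=\ell E_\nu\Lambda_\nu/(mX_\nu)\ge\Lambda_\nu.$$

Add independent $\mathrm{Poisson}(\Lambda)$ noise to each count of the third subsample. Apply the selection rule with $J_\nu$ blocks.

**Step 4 (Repair).** Return $\hat p=p_{hF}$, where, with $\mathbf e_i$ the coordinate vectors,

$$F=\sum_{(v,i)}\sigma_{(v,i)}k_\nu(\cdot,v)\,\mathbf e_i,\qquad h=\frac{c_2S_\nu}{\nu\Lambda_\nu J_\nu},\qquad S_\nu=\sqrt{X_\nu E_\nu\Lambda_\nu/m}.$$

**Theorem 3 (Linear-time certified repair).** *Fix $\gamma>0$. There is a constant $C_\sharp$ such that the following holds for all large $n$. Suppose that $2\le K\le n^{1-\gamma}$, $1\le J\le\sqrt K$ and*

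$$\tau^2\ge C_\sharp\left(\frac1{J\log K}+\frac1{\sqrt K}\right).\tag{4}$$

*Then Steps 1–4 define a repair test of level $\alpha$, power at least $1-\alpha$, length $B\le CJ\log K$, and gain*

$$\Delta=\frac{cJ}{n}\min\big(\tau^4\log K,\ \tau^2\big).$$

*The test accesses $p$ only through its score at the sample points. It evaluates at most one Gaussian per observation and takes $O(n)$ operations for every such $J$.*

Elementary functions and draws from standard distributions count as single operations.

*Remark 1.* Up to constants, the smallest separation allowed by (4) is

$$\varepsilon\asymp(nJ\log n)^{-\beta/(2\beta+d)}\ \vee\ n^{-2\beta/(4\beta+d)}.$$

A single location therefore gives a certified repair below the estimation rate. If $\beta>d/4$, then $J\asymp\sqrt K/\log K$ locations give one at the minimax detection rate.

## 4 Optimal Gain and Relative Efficiency

We now allow arbitrary repairs, full knowledge of $p$ and unlimited computation. Let $\varepsilon$ and $B$ depend on $n$, with

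$$\tau\to0,\qquad\tau^4K\to\infty,\qquad B\to\infty,\qquad B=o(K),\qquad BK\le n^{1-\gamma}\tag{5}$$

for some $\gamma>0$. The first two conditions place $\varepsilon$ between the detection and estimation rates. The last follows from the others when $\beta>3d/4$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4 (Exact optimal gain).** *Assume (5) and fix $\eta\in(0,1)$. Put $\Gamma=\tau\sqrt{2B}$, and write $\Delta=\varepsilon^2a^2/(2K)$ with $a=a_n\ge0$.*

1. *If $a\le(1-\eta)\Gamma-z_\alpha$, there are repair tests of length $B$ and gain $\Delta$ that have level $\alpha$ for all large $n$ and power tending to one.*
2. *Every repair test of length $B$, gain $\Delta$ and level $\alpha$ satisfies*
$$\mathrm{power}\cdot\Phi\big((1-\eta)a-(1+\eta)\Gamma\big)\le\alpha+o(1).$$
*In particular, its power stays bounded away from one if $a\ge(1+\eta)\Gamma-z_\alpha$.*

This is the precise meaning of the formula for $\Delta^*$, which does not depend on $p$. If $\Gamma\to0$, the power is at most $2\alpha+o(1)$, even for $\Delta=0$. Certification with full power begins at $\Gamma=z_\alpha$. If $\Gamma\to\infty$, then

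$$\Delta^*\sim B\tau^4/n=Bn\varepsilon^4/K^2.$$

Now take $B\asymp J\log K$. Where both theorems apply, the test of Section 3 needs the optimal sample size up to a constant factor. Its gain is also optimal up to a constant factor when $\tau^2\log K=O(1)$. In this range, no other description of the same length improves on Gaussian Stein features by more than a constant.

**Held-Out Validation.** The usual protocol learns on one part of the sample and tests on the other. Call a repair test *held-out* if it chooses $\hat p$ from the first part and then applies to the second part a test of the hypothesis $\{q\in\mathcal Q:G_q(\hat p)\le0\}$. This test must have level $\alpha$ for each fixed $\hat p$. The split, the learning rule and the test are otherwise arbitrary.

**Theorem 5 (Inefficiency of held-out validation).** *Assume (5) and $\tau^4B\to0$. Every held-out repair test of length $B$ has power at most $\alpha+o(1)$.*

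Thus, for $\tau^{-2}\ll B\ll\tau^{-4}$, repairs can be certified with power tending to one, while every held-out procedure has trivial power.

*Remark 2.* Our procedures use the parameters $\beta,M,\varepsilon,L,U$. The constants in Theorem 3 are large and grow with $d$, and we make no claim about performance at moderate sample sizes. The test that attains the exact constant in Theorem 4 uses the normalized density and searches its whole list. Whether that constant can be attained in linear time from the score alone remains open.

# Supplementary

## A Proof of Proposition 2

Write $y_j=t|\delta_j|$. Exchanging the two counts where necessary, assume $\delta_j\ge0$.

**Lemma 6.** *Fix a block $I$ of size at most $m$. Put $W_I=t\sum_{j\in I}\sigma_j\delta_j$ and $x_I=\sum_{j\in I}y_j^2/m$. For an absolute constant $c>0$,*

$$\psi_I:=-\log\mathbb Ee^{-W_I/4}\ge c\Big[\log(1+x_I)+\max_{j\in I}\min(y_j^2/m,\ y_j)\Big].$$

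*Proof.* All constants in this proof are absolute. Let $\hat y$ be the value of $y_j$ at the selected index, with $\hat y=0$ if none is selected.

*Signs.* The selection depends only on the unordered pairs $\{N_j^+,N_j^-\}$. Given these pairs, the odds that a selected $D_j$ is positive are $e^{2u}$, where

$$u=\tfrac12|D_j|\log(\lambda_j^+/\lambda_j^-)\ge t\Lambda\cdot\delta_j/(4\Lambda)=y_j/4.$$

The conditional mean of $e^{-\sigma_jy_j/4}$ is therefore $\cosh(u-y_j/4)/\cosh u\le\operatorname{sech}(y_j/4)$. Using $\cosh y\le\cosh^{16}(y/4)$ and Jensen's inequality,

$$\mathbb Ee^{-W_I/4}\le\mathbb E\operatorname{sech}(\hat y/4)\le(\mathbb E\operatorname{sech}\hat y)^{1/16}.\tag{6}$$

*Weights.* Drop the index $j$. Let $Y=(1+t)^{N^+}(1-t)^{N^-}$ and $H=4e^{36\ell}=Cm$. Then $\mathbb EY=e^y$ and $\mathbb EA\le\cosh y$.

Under the measure $\mathbb P^*$ with density $Ye^{-y}$, the counts are independent Poisson variables with means $(1\pm t)\lambda^\pm$. So $D$ has mean at least $2t\Lambda$ and variance at most $4.5\Lambda$, and Chebyshev's inequality gives $\mathbb P^*(D<t\Lambda)\le4.5/\ell\le1/4$. Also $\mathbb E^*Y\le e^{y+4\ell}$. For $y\le32\ell$, it follows that $\mathbb P^*(Y>H)\le1/4$ and

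$$\mathbb E\min(A,H)\ge\tfrac12e^y\,\mathbb P^*(D\ge t\Lambda,\ Y\le H)\ge e^y/4.$$

Since $t\le1/2$, the Poisson generating function gives $\mathbb EY^{-1}\le e^{-y+6\ell}$ and $\mathbb Ee^{-tD}\le e^{-y+4\ell}$. For $y>32\ell$, Markov's inequality yields

$$\mathbb P\big(A<\tfrac12e^{3y/4}\big)\le e^{-y/4+6\ell}+e^{-y+5\ell}\le2e^{-y/16}.\tag{7}$$

In both ranges,

$$(1-\operatorname{sech}y)\,\mathbb E\min(A,H)\ge c\min(y^2,m).\tag{8}$$

Now let $y_*=\max_{j\in I}y_j$.

*Case $y_*<300\ell$.* Independently mark each index *good* with probability $1-\operatorname{sech}y_j$. Put

$$Z=\sum_{j\text{ good}}\min(A_j,H),\qquad V=\sum_{j\text{ not good}}A_j.$$

Then $\mathbb EV\le m$. No index contributes to both sums, so independence gives $\mathbb E[ZV]\le m\mathbb EZ$. Also $\mathbb EZ^2\le(\mathbb EZ)^2+H\mathbb EZ$.

The probability of selecting a good index is $1-\mathbb E\operatorname{sech}\hat y$. By Cauchy–Schwarz, with $0/0=0$, it is at least

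$$\mathbb E\frac Z{Z+V}\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z(Z+V)]}\ge\frac{\mathbb EZ}{\mathbb EZ+H+m}.$$

In this case $y_j^2\le Cm$, so (8) gives $\mathbb EZ\ge cmx_I$. Hence $\mathbb E\operatorname{sech}\hat y\le(1+cx_I)^{-1}$, and (6) gives $\psi_I\ge c\log(1+x_I)$. This also controls the maximum in the lemma, because $y_j^2/m\le\min(x_I,C)$.

*Case $y_*\ge300\ell$.* Here $m\le e^{y_*/8}$. The indices with $y_j<y_*/2$ have total expected weight at most $me^{y_*/2}$. By (7),

$$\mathbb P(\hat y<y_*/2)\le2e^{-y_*/16}+2me^{-y_*/4}.$$

The first inequality in (6) gives $\mathbb Ee^{-W_I/4}\le6e^{-y_*/16}\le e^{-y_*/32}$. Finally, $\log(1+x_I)\le\log(1+y_*^2)\le y_*$. ∎

*Proof of Proposition 2.* Let $\Psi=\sum_I\psi_I$. For every partition, Lemma 6 gives $\Psi\ge c\log(1+X)$. Choose $C_1$ so that this exceeds $2\log(4/\alpha)$. Given the partition, the blocks are independent, so Markov's inequality gives

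$$\mathbb P\Big(\sum_IW_I\le2\Psi\ \Big|\ \text{partition}\Big)\le e^{-\Psi/2}\le\alpha/4.$$

It remains to show that $\Psi\ge c\min(X,J)$ with probability at least $1-\alpha/4$.

Choose masses $0\le u_j\le y_j^2/m$ with $\sum_ju_j=\min(X,J)$. Since $u_j\le J\le m$, we also have $u_j\le y_j$. Call an index *crowded* if the other masses in its block sum to more than $8/\alpha$. Two indices share a block with probability at most $1/J$, so each index is crowded with probability at most $\alpha/8$. With probability at least $1-\alpha/4$, the uncrowded indices therefore carry at least half of the mass.

A block containing an uncrowded index has mass at most $\max_{j\in I}u_j+\min(x_I,8/\alpha)$. By Lemma 6 this is at most $C\psi_I$, with $C$ depending only on $\alpha$. Summing over blocks completes the proof. ∎

## B Proof of Theorem 3

We first show that every alternative has enough energy on one of the grids.

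**Lemma 7.** *For sufficiently large constants $C_*$ and $b\in\mathbb N$, every $q\in\mathcal Q(\varepsilon)$ has a dyadic $\nu\le\nu_*$ such that the grid average of $\|g_\nu\|^2$ is at least $c\,\nu^{2-2d}\varepsilon^2r_\nu^{-1/4}$.*

*Proof.* Let $w=q-p$. Consider the distribution $\xi=ws_p-\nabla w=-p\nabla(w/p)$. Then $g_\nu=k_\nu*\xi$, so

$$\hat g_\nu(\omega)=(2\pi)^{d/2}\nu^{-d}e^{-2\pi^2\|\omega\|^2/\nu^2}\hat\xi(\omega).$$

Write $\|\xi\|_{-1}^2=\sum_\omega\|\hat\xi(\omega)\|^2/(1+\|\omega\|^2)$. The first expression for $\xi$ gives $\|\xi\|_{-1}\le C\|w\|_2$.

For the converse, the bound on the score makes $p$ and $1/p$ bounded in $C^1$. Multiplication by $1/p$ is thus bounded on $H^1$, and by duality on $H^{-1}$. Since $w/p$ has mean zero under $p$,

$$\|w\|_2\le C\inf_{u\in\mathbb R}\|w/p-u\|_2\le C\|\nabla(w/p)\|_{-1}\le C\|\xi\|_{-1}.$$

Frequencies with $\|\omega\|_\infty>\nu_*$ contribute at most $C\|w\|_2^2\nu_*^{-2}+CM^2\nu_*^{-2\beta}$ to $\|\xi\|_{-1}^2$. Since $K\ge2$ implies $\varepsilon\le C$, this is at most half of $\|\xi\|_{-1}^2$ when $C_*$ is large. With $e_\nu=\sum_{\|\omega\|_\infty\le\nu}\|\hat\xi(\omega)\|^2$, we obtain

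$$\|w\|_2^2\le C\sum_{\text{dyadic }\nu\le\nu_*}e_\nu/\nu^2.$$

Choose the dyadic $\nu\le\nu_*$ that maximizes $e_\nu/\nu^{2+d/4}$. Summing a geometric series gives

$$\|w\|_2^2\le Ce_\nu\nu^{-2}r_\nu^{1/4}.\tag{9}$$

Moreover, $e_{\nu'}\le C(\nu'/\nu)^{2+d/4}e_\nu$ for all dyadic $\nu'\ge\nu$. For $\nu'\le\nu_*$ this follows from maximality. For larger $\nu'$ it follows from $e_{\nu'}\le C\nu'^2\|w\|_2^2$ and (9).

For $b\ge3$, the discrete Parseval identity bounds the grid average of $\|g_\nu\|^2$ below by $\sum_{\|\omega\|_\infty\le\nu}\|\sum_z\hat g_\nu(\omega+b\nu z)\|^2$. By the triangle inequality, the square root of this sum is at least

$$(2\pi)^{d/2}\nu^{-d}\sqrt{e_\nu}\,\Big[e^{-2\pi^2d}-C\sum_{z\ne0}(b\|z\|_\infty)^{1+d/8}e^{-2\pi^2(b\|z\|_\infty-1)^2}\Big].$$

The constant $C$ does not depend on $b$, so the bracket is positive for large $b$. Now apply (9). ∎

*Proof of Theorem 3.* We analyse the procedure on an infinite sample. Accepting when more than $n$ points are needed preserves the level and reduces the power by at most $e^{-cn}$. Throughout, we use

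$$K_\nu\asymp K/r_\nu,\qquad mJ_\nu\asymp K_\nu,\qquad J_\nu\ge cJr_\nu^{-1/2},\qquad E_\nu/K_\nu\ge c\tau^2r_\nu^{5/8}.\tag{10}$$

*The test.* By (3) and Lemma 7, we can choose $c_1$ so that every $q\in\mathcal Q(\varepsilon)$ has a scale with $\|\delta\|^2\ge4E_\nu\Lambda_\nu$.

For any $q\in\mathcal Q$, the statistic $\langle D',D''\rangle$ has mean $\|\delta\|^2$ and variance at most $K_\nu\Lambda_\nu^2+2\Lambda_\nu\|\delta\|^2$. Say that a scale *errs* if it passes when $\|\delta\|^2<E_\nu\Lambda_\nu$, or fails when $\|\delta\|^2\ge4E_\nu\Lambda_\nu$. By (4), $E_\nu\ge cC_\sharp\sqrt{K_\nu}\,r_\nu^{1/8}$. Chebyshev's inequality bounds the probability that the scale errs by

$$C(K_\nu/E_\nu^2+1/E_\nu)\le Cr_\nu^{-1/8}/C_\sharp.$$

These bounds sum to at most $\alpha/2$ for large $C_\sharp$, which proves the power claim. For the level, it remains to consider a chosen scale with $\|\delta\|^2\ge E_\nu\Lambda_\nu$. Its third subsample is independent of that choice.

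*The selection.* The padded means lie in $[\Lambda,2\Lambda]$, and $\Lambda\ge cn/K\ge4\ell$ for large $n$. Since $m\ge\sqrt{K_\nu}$, we have $\ell r_\nu^{1/8}\ge c\log K$. By (10) and (4),

$$\ell E_\nu/m\ge cJ\tau^2\log K\ge C_1\tag{11}$$

for large $C_\sharp$. Hence $C_1\le X_\nu\le C_1J_\nu$ and $t^2\|\delta\|^2/m\ge X_\nu$. Proposition 2 gives, with probability at least $1-\alpha/2$,

$$\sum_j\sigma_j\delta_j\ge cX_\nu/t=cS_\nu.$$

On this event, (3) gives $\mathbb E_qT_pF\ge c\nu S_\nu/n_\nu$.

*The repair.* Each feature is used at most once, so $\|F\|+\|\nabla F\|\le C\nu$ everywhere. The integral of this function is at most $C\nu^{1-d}J_\nu$. Thus

$$\mathbb E_q(\|F\|^2+\|\nabla F\|^2)\le C\nu^2J_\nu\Lambda_\nu/n_\nu.$$

Also $h\nu\le Cc_2\sqrt{E_\nu/n_\nu}\le Cc_2\varepsilon$. For small $c_2$, inequality (1) applies and gives

$$G_q(\hat p)\ge(cc_2-Cc_2^2)\frac{S_\nu^2}{n_\nu\Lambda_\nu J_\nu}\ge\frac{cX_\nu E_\nu}{nK_\nu}\ge\frac{cJ}n\min(\tau^4\log K,\ \tau^2).$$

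The last step uses (10) and (11). Halving the constant makes the inequality strict and proves the level claim.

*Length and cost.* The output is determined by $\nu$ and at most $J$ signed features, so $B\le CJ\log K$.

To draw a vote, choose $i$ uniformly and choose $o\in\mathbb Z^d$ with probability $3^{-d}2^{-\|o\|_1}$. Set $z=(\lfloor b\nu x\rfloor+o)/(b\nu)$, and cast the vote with probability $d\,3^d2^{\|o\|_1}|\varphi_{z,i}(x)|$. By Gaussian decay, this is at most one for a large constant $C_0$. The remaining work is $O(\sum_\nu K_\nu)=O(n)$. ∎

## C Proof of Theorem 4, Claim 1

We use a Gaussian random codebook, as in rate–distortion theory [14]. Let $\kappa>0$ be small in terms of $\eta$, and put $\rho=\varepsilon/\sqrt K=\tau/\sqrt n$. The hypothesis implies $\Gamma\ge z_\alpha$. All estimates below are uniform over $q\in\mathcal Q$.

**Frequency bands.** For $i=1,\dots,i_0$, let $R_i=iR/i_0$. Band $i$ consists of the $K_i$ frequencies with $0<\|\omega\|\le R_i$. Let $\mu_i$ be the coefficient vector of $w=q-p$ in its real Fourier basis.

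If $i_0$ is a large constant and $n$ is large, every $q\in\mathcal Q(\varepsilon)$ has a band with $\|\mu_i\|^2\ge(1-\kappa)\rho^2K_i$. Otherwise, with $R_0=0$,

$$|w|_\beta^2\ge\varepsilon^2\sum_i\big(R_i^{2\beta}-R_{i-1}^{2\beta}\big)\big(1-(1-\kappa)K_i/K\big).$$

Since $K_i/K\to(i/i_0)^d$, letting $n\to\infty$ and then $i_0\to\infty$ takes the right side to $M^2(1+2\beta\kappa/d)$. This contradicts $|w|_\beta\le M$.

**The test.** Fix a band, with dimension $k$, coefficient vector $\mu$ and vector of basis functions $e(x)$. Note that $\|e(x)\|^2=k$, $\mathbb E_qee^\top\preceq UI$ and $\|\mathbb E_qe\|^2\le U$. Set

$$Z=\frac1n\sum_le(x_l)-\mathbb E_pe,\qquad v^2=n\|\mu\|^2/k.$$

Expanding $\|Z\|^2$ and using these three facts gives

$$\mathbb E[n\|Z\|^2]=k(1+v^2)+O(1),\qquad\operatorname{Var}(n\|Z\|^2)\le Ck(1+v^2).$$

Let the band pass if $n\|Z\|^2-k\ge(1-2\kappa)\tau^2k$. Reject if some band passes, and use the first one.

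Since $\tau^4k\to\infty$, a band with $v^2\ge(1-\kappa)\tau^2$ passes with probability tending to one. This proves the power claim. A band with $v^2<(1-3\kappa)\tau^2$ passes with probability tending to zero. For the other bands, $\langle Z,\mu\rangle=(1+o_P(1))\|\mu\|^2$. With probability tending to one, they therefore satisfy

$$\frac{\langle Z,\mu\rangle}{\|Z\|\|\mu\|}=(1+o_P(1))\frac v{\sqrt{1+v^2}}\ge(1-2\kappa)\tau.\tag{12}$$

**The repair.** Put $\bar a=(1-\eta/2)\Gamma-z_\alpha$. Then $\bar a>0$ and $a\le(1-\eta/2)\bar a$. For each band, draw $\lfloor e^B/i_0\rfloor$ independent codewords $\zeta\sim\mathcal N(0,I_k)$. The list consists of the densities proportional to $pe^{u_\zeta}$, where

$$u_\zeta(x)=\rho\bar a\,\langle\zeta,e(x)\rangle/\sqrt k.$$

Return the density whose codeword $\hat\zeta$ maximizes $\langle\zeta,Z\rangle$ in the chosen band.

Given the sample, the component of $\hat\zeta$ along $Z$ is a maximum of independent standard normals. Its orthogonal component is an independent standard normal vector. We can therefore write

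$$\hat\zeta=\zeta_0+YZ/\|Z\|,\qquad Y=(1+o_P(1))\sqrt{2B},$$

where $\zeta_0\sim\mathcal N(0,I_k)$ given the sample. By (12), outside an event of vanishing probability,

$$\langle\hat\zeta,\mu\rangle/\|\mu\|\ge(1-3\kappa)\Gamma+\langle\zeta_0,\mu\rangle/\|\mu\|.$$

For small $\kappa$, the right side is below $\bar a$ with probability at most $\Phi(-(1+\eta/4)z_\alpha)<\alpha$.

Write $u=u_{\hat\zeta}$. The matrix $\mathbb E_pee^\top$ has trace $k$ and bounded operator norm, and $\|\hat\zeta-\zeta_0\|=o_P(\sqrt k)$. Hence $\mathbb E_pu^2=(1+o_P(1))\rho^2\bar a^2$. Also

$$\|u\|_\infty\le\rho\bar a\|\hat\zeta\|=O_P\big(\tau^2\sqrt{BK/n}\big)=o_P(1).$$

Finally, $\|\mu\|/\sqrt k\ge(1-2\kappa)\rho$. For large $n$, outside an event of probability at most $\alpha$, a rejection therefore satisfies

$$G_q(\hat p)=\int wu-\log\mathbb E_pe^{u-\mathbb E_pu}\ge\rho^2\bar a^2\Big(1-2\kappa-\frac{1+\kappa}2\Big)>\frac{\rho^2a^2}2=\Delta.\qquad∎$$

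## D Proofs of Theorem 4, Claim 2, and Theorem 5

We integrate by parts under a prior, as in the van Trees inequality [17], using the solution of Stein's equation as the test function. Fix a small $\kappa>0$. Constants $C$ may now depend on $p$, but not on $\kappa$.

**The prior.** Let $e_1,\dots,e_k$ be the real Fourier basis for $0<\|\omega\|\le(1-\kappa)R$. Put $\rho'^2=(1-\kappa)^{-\beta}\varepsilon^2/k$, so that $\rho'\le(1+C\kappa)\rho$ for large $n$. Let $\Pi$ be the projection in $L^2$ orthogonal to $\sqrt p$. For $\theta\sim\mathcal N(0,I_k)$, define

$$\zeta_\theta=\sum_j\theta_je_j,\qquad w_\theta=\rho'\sqrt p\;\Pi\zeta_\theta,\qquad q_\theta=p+w_\theta.$$

Then $\int w_\theta=0$. Removing $\Pi$ changes $w_\theta$ by $O_P(\rho')$ times $p$, which is negligible in both norms below. We have $\mathbb E\|\sqrt p\,\zeta_\theta\|_2^2=k$. Since $\sqrt p$ is smooth and has unit $L^2$ norm,

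$$\mathbb E|\sqrt p\,\zeta_\theta|_\beta^2=\sum_{0<\|\omega\|\le(1-\kappa)R}\ \sum_{\omega'}\|\omega+\omega'\|^{2\beta}\big|\widehat{\sqrt p}(\omega')\big|^2\sim\frac{kd}{2\beta+d}\big((1-\kappa)R\big)^{2\beta}.$$

Both quadratic forms have operator norm $O(\text{trace}/k)$, so they concentrate around their means. In probability,

$$\|w_\theta\|_2^2/\varepsilon^2\to(1-\kappa)^{-\beta},\qquad|w_\theta|_\beta^2\to(1-\kappa)^\beta M^2.$$

Let $N(\theta)=\|w_\theta/p\|_\infty$ and $\iota=(K/n)^{1/4}\le n^{-\gamma/4}$. Note that $\varepsilon=\tau\iota^2$. The function $N$ is $C\varepsilon$-Lipschitz, and $N(\theta)=O_P(\varepsilon\sqrt{\log K})=o_P(\iota)$ by Lemma 12. Define the cutoff

$$\chi(\theta)=\min\big\{1,(2-N(\theta)/\iota)_+\big\}.$$

For large $n$, $q_\theta\in\mathcal Q$ whenever $N(\theta)\le3\iota$. Moreover,

$$\|\nabla\chi\|_\infty\to0,\qquad\mathbb P\big(\chi=1,\ q_\theta\in\mathcal Q(\varepsilon)\big)\to1.\tag{13}$$

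Expectations below are over $\theta$, the test's randomness and a sample from $q_\theta$. All integrands vanish when $N(\theta)>2\iota$.

**Lemma 8.** *For large $n$, every density $p'$ has a unit vector $\mathbf c(p')\in\mathbb R^k$ such that, whenever $N(\theta)\le3\iota$,*

$$G_{q_\theta}(p')\le\tfrac12(1+2\kappa)\rho'^2\langle\mathbf c(p'),\theta\rangle_+^2.$$

*Proof.* Put $r=p'/p$, $H=r-1-\log r$ and $u=(r-1)\mathbf 1\{|r-1|\le\kappa\}$. Pointwise, $H\ge u^2/(2+2\kappa)$ and $|\log r-u|\le C_\kappa H$, with $C_\kappa$ depending only on $\kappa$. If $\mathbb E_pH=\infty$, the gain is $-\infty$. Otherwise,

$$G_{q_\theta}(p')=\int w_\theta\log r-\mathbb E_pH\le\int w_\theta u-\frac{1-3\iota C_\kappa}{2+2\kappa}\,\mathbb E_pu^2.$$

By Bessel's inequality, $\int w_\theta u=\rho'\langle\tilde{\mathbf c},\theta\rangle$ for a vector with $\|\tilde{\mathbf c}\|^2\le\mathbb E_pu^2$. Let $\mathbf c(p')$ be its direction, chosen arbitrarily if it is zero. Maximizing the resulting quadratic in $(\mathbb E_pu^2)^{1/2}$ proves the bound. ∎

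Write $\mathbf c=\mathbf c(\hat p)$ and $z=\langle\mathbf c,\theta\rangle$. If the test has chosen no $\hat p$, use any fixed member of the list.

**Lemma 9.** *There is $\Gamma'=(1+C\kappa)\Gamma$ such that, uniformly over real $a'$ and statistics $I\in[0,1]$,*

$$\mathbb E[\chi I\mathbf 1\{z\le a'\}]\ge\Phi(a'-\Gamma')\,\mathbb E[\chi I]-o(1).$$

*Proof.* Let $S=\sum_l\nabla_\theta\log q_\theta(x_l)$. Fix $\theta$ with $N(\theta)\le2\iota$. The projection of $S$ on a fixed unit vector is a sum of $n$ independent centered terms. Each has variance at most $\rho'^2/(1-2\iota)$ and absolute value at most $C\varepsilon$.

Apply Lemma 10 and a union bound over the list. With probability at least $1-e^{-u}$,

$$\langle\mathbf c,S\rangle\le\rho'\sqrt{\frac{2n(B+u)}{1-2\iota}}+C\varepsilon(B+u)\le\Gamma'+C\tau\sqrt u+C\varepsilon u.$$

Here we used $\varepsilon B=\tau\sqrt B\sqrt{BK/n}=o(\Gamma)$. Integrating the tail gives $\mathbb E[\chi(\langle\mathbf c,S\rangle-\Gamma')_+]\to0$.

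Let $F$ be the function in Lemma 11 with threshold $a'-\Gamma'$, evaluated at $z-\Gamma'$. For a fixed sample and fixed randomness, $I$ and $\mathbf c$ do not depend on $\theta$. Apply Gaussian integration by parts, in the direction $\mathbf c$, to $F\chi\prod_lq_\theta(x_l)$. Multiplying by $I$ and integrating over the sample and the randomness gives

$$\mathbb E\big[\chi I\big((z-\Gamma')F-F'\big)\big]=\mathbb E\big[\chi IF\,(\langle\mathbf c,S\rangle-\Gamma')\big]+\mathbb E\big[IF\langle\mathbf c,\nabla\chi\rangle\big].$$

Since $0\le F\le1$, the right side is at most $o(1)$. By Lemma 11, the left side equals $\mathbb E[\chi I(\Phi(a'-\Gamma')-\mathbf 1\{z\le a'\})]$. ∎

*Proof of Theorem 4, Claim 2.* By Lemma 8, $z\le a':=a/(1+C\kappa)$ implies $G_{q_\theta}(\hat p)\le\Delta$. Let $I$ indicate rejection. The level condition bounds the left side of Lemma 9 by $\alpha$, and (13) gives $\mathbb E[\chi I]\ge\mathrm{power}-o(1)$. Taking $\kappa$ small proves the displayed inequality.

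For the final assertion, apply that inequality with a much smaller $\eta'$ in place of $\eta$. If $\Gamma\le z_\alpha/2$, the argument of $\Phi$ is at least $-3z_\alpha/4$. Otherwise it is at least $-z_\alpha+\eta z_\alpha/4$. In both cases, the value of $\Phi$ exceeds $\alpha$ by a fixed amount. ∎

*Proof of Theorem 5.* Lemma 9 with $I=1$ gives $\mathbb E[\chi\mathbf 1\{z>\Gamma'+y\}]\le1-\Phi(y)+o(1)$. Since $\tau\to0$ and $\tau\Gamma'=O(\tau^2\sqrt B)\to0$, it follows that $\tau z_+\to0$ in probability.

Condition on $\theta$ and the training stage, and suppose that $\chi>0$ and $\tau z_+\le1$. Set $\theta'=\theta-z_+\mathbf c$. Then $N(\theta')\le2\iota+C\iota^2\le3\iota$ and $\langle\mathbf c,\theta'\rangle\le0$. By Lemma 8, $G_{q_{\theta'}}(\hat p)\le0$. The held-out test therefore rejects with probability at most $\alpha$ when its data come from $q_{\theta'}$.

We also have $\int(q_{\theta'}-q_\theta)^2/q_\theta\le2\rho'^2z_+^2$. By Pinsker's inequality, the two laws of the held-out sample are within $C\tau z_+$ in total variation. Averaging and using (13) bounds the power by $\alpha+o(1)$. ∎

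## E Known Results

**Lemma 10 (Bernstein's inequality [19, Theorem 2.10]).** *Let $Y_1,\dots,Y_n$ be independent and centered, with $|Y_l|\le b$ and total variance at most $v$. Then $\mathbb P(\sum_lY_l>\sqrt{2vu}+bu/3)\le e^{-u}$ for all $u>0$.*

**Lemma 11 (Stein's equation [18, Lemmas 2.2 and 2.3]).** *For a threshold $y_0\in\mathbb R$, the function*

$$F(y)=\sqrt{2\pi}\,e^{y^2/2}\,\Phi(\min(y,y_0))\big(1-\Phi(\max(y,y_0))\big)$$

*is Lipschitz, takes values in $[0,1]$, and satisfies $yF(y)-F'(y)=\Phi(y_0)-\mathbf 1\{y\le y_0\}$ for $y\ne y_0$.*

**Lemma 12 (Random trigonometric polynomials [20, Chapter 6]).** *Fix $d$. Let $e_1,\dots,e_k$ be real Fourier basis functions of degree at most $R$, where $R\ge2$, and let $\theta\sim\mathcal N(0,I_k)$. Then $\|\sum_j\theta_je_j\|_\infty=O_P(\sqrt{k\log R})$.*
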